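\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How Much Multiplicity Can a Logging Policy Create?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst monitors a contextual bandit log and stops when one of \(m\) candidate policies beats every other in a pairwise test. The usual safeguard divides the error level by \(m\). We determine how much of this correction an adaptive logging policy can make necessary. In a stationary environment it suffices, up to polylogarithmic factors, to divide by \(\kappa\), the factor by which the logger can change a propensity. The exponent of \(\kappa\) is sharp. For arbitrary \(\kappa\), and in drifting environments with constant policy values, it suffices to divide by \(\exp(O(\sqrt{\log m}))\) and a power of \(\log t\). The order \(\sqrt{\log m}\) is also sharp. Both lower bounds come from a two-action logger that never looks at a reward, yet gives a suboptimal policy a decisive lead over all its rivals. With the smaller thresholds, the rule attains the minimax sample complexity for large policy classes, including the leading constant.
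\end{abstract}

\section{Introduction}

Organizations often choose a treatment rule using data from a system they do not operate. A platform assigns actions with its own bandit algorithm, and an analyst uses the resulting log to compare a class \(\Pi\) of \(m\) policies. When the candidates are decision trees or assignments of treatments to segments, \(m\) is exponential in the length of their description.

\citet{molitor} gives an anytime-valid procedure for this setting. Each policy receives a confidence sequence at level \(\alpha/m\), and the analyst stops when one interval lies above all the others. Dividing by \(m\) protects against the possibility that some policy is lucky. A wrong stop requires more than this: the lucky policy must also pull clear of all the other lucky policies. For a single Gaussian sample that event is so rare that no correction is needed \citep{gutmann,sood}.

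An adaptive logger changes the problem. It cannot bias an importance-weighted estimate, but it can decide which estimates are noisy at which times. It can let a policy fluctuate until it is ahead and then hold it nearly still. This paper asks \emph{how many chances at a wrong stop the logger can create in this way}. The answer is governed by the range of its propensities, and it is always smaller than any power of \(m\).

\subsection{Contributions}

We study the rule that stops when the leader's log-evidence against each rival reaches a threshold \(\beta_t\). A union bound gives \(\beta_t\approx\log(m/\alpha)\). We make three contributions.

\begin{enumerate}
\item We prove that two smaller thresholds are valid under adaptive logging. Suppressing iterated logarithms, they are
\[
\log(1/\alpha)+\log\kappa
\qquad\text{and}\qquad
\log(1/\alpha)+C\sqrt{\log m}.
\]
The first applies in a stationary environment when each propensity varies by a factor of at most \(\kappa\). The second needs only time-invariant policy values and strict overlap, and it does not depend on the overlap constant.

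\item We prove matching lower bounds at fixed \(\alpha\). The coefficient of \(\log\kappa\) cannot be reduced, and \(\sqrt{\log m}\) cannot be replaced by a function of smaller order. In particular, uncorrected pairwise tests can select a suboptimal policy with probability close to \(1-\alpha\).

\item When propensities are at least \(\eta\) and the best policy is ahead by \(\Delta_{\min}\), we show that the rule stops within
\((1+o(1))\frac{1-\eta}{2\eta}\Delta_{\min}^{-2}\log m\) rounds for large \(m\) and small \(\Delta_{\min}\). If \(1/\eta\) is an integer, no procedure has a smaller worst-case constant.
\end{enumerate}

\subsection{Related work}

\paragraph{Rank verification}
\citet{gutmann} showed that, for independent observations from a log-concave location family, an uncorrected two-sided test of winner against runner-up verifies the winner. \citet{hung} treat a class of exponential families. \citet{sood} treats Gaussian vectors with any known covariance by standardizing each pairwise difference, which is the fixed-sample counterpart of our rule. These are the closest earlier results. We measure how far their conclusion fails when the covariance is chosen adaptively.

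\paragraph{Stopping rules for best-arm identification}
Our rule is a nonparametric form of the generalized likelihood ratio rule \citep{garivier}. The best-arm thresholds of \citet{kaufmann} take a union bound over rivals, and \citet{deheide} explains where that union bound sits in multiple-testing formulations. \citet{jedra} replace the number of arms by the dimension of a linear model. \citet{jamieson} avoid the union bound by designing the sampling rule. Neither a model nor control of sampling is available here.

\paragraph{Anytime-valid comparisons}
Our pairwise statistic is an empirical likelihood ratio \citep{owen}, or equivalently the log-wealth of the best constant bet. Betting underlies the off-policy confidence sequences of \citet{karampatziakis} and \citet{waudby}. \citet{arnold} and \citet{khosravi} give anytime-valid confidence sets for best models and for ranks. Our proofs borrow two ideas from learning theory: counting changes of leader \citep{kalai,devroye}, and taking a union bound over short descriptions of a leaderboard's history \citep{blum}.

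\section{Setup and background}

\subsection{Contextual bandit setup}

We use the model of \citet{molitor}, with strict overlap. Round \(t\) produces a context \(X_t\), an action \(A_t\sim h_t(\cdot\mid X_t)\) from a finite set, and a reward \(R_t\in[0,1]\). The logging policy \(h_t\) is determined by the history \(\HH_{t-1}\), and \(h_t(a\mid x)\ge\eta\) for a known \(\eta\in(0,1/2]\). Each of the \(m\ge2\) policies \(\pi\in\Pi\) has a time-invariant value \(\nu(\pi)=\EE_\pi[R_t\mid\HH_{t-1}]\). One of our results also uses the following condition.

\begin{assumption}[Stationarity and propensity range]\label{ass}
Given the past, \(X_t\) has a fixed law and \(R_t\) has a fixed conditional law given \((X_t,A_t)\). There is a nonrandom function \(\underline h\) such that \(\underline h(a\mid x)\le h_t(a\mid x)\le\kappa\,\underline h(a\mid x)\) for all \(t,x,a\).
\end{assumption}

\noindent The second part always holds with \(\kappa=1/\eta\). The analyst need not know \(\underline h\).

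\subsection{Pairwise evidence and the stopping rule}

Let \(w_t(\pi)=\pi(A_t\mid X_t)/h_t(A_t\mid X_t)\), and define the scores and contrasts
\[
\phi_t(\pi)=\eta\,w_t(\pi)(2R_t-1),\qquad
\xi_t(\pi,\pi')=\phi_t(\pi)-\phi_t(\pi')\in[-1,1].
\]
The contrast has conditional mean \(\mu(\pi,\pi')=2\eta(\nu(\pi)-\nu(\pi'))\). For each ordered pair, put
\[
D_t=\sum_{s\le t}\xi_s,\qquad Q_t=\sum_{s\le t}\xi_s^2,\qquad
W_t^\lambda=\sum_{s\le t}\log(1+\lambda\xi_s).
\]
The evidence for \(\pi\) and the stopping time are
\[
Z_t(\pi)=\min_{\pi'\ne\pi}\ \max_{0\le\lambda\le1}W_t^\lambda(\pi,\pi'),
\qquad
\tau=\inf\Big\{t\ge1:\max_\pi Z_t(\pi)\ge\beta_t\Big\}.
\]
At time \(\tau\) the maximizer is selected. We call \((\beta_t)\) \emph{\(\alpha\)-valid} if, for each optimal policy \(\pi^\star\),
\[
\PP\big(\exists t\ge1,\ \exists\pi\ne\pi^\star:\ Z_t(\pi)\ge\beta_t\big)\le\alpha .
\]
For \(|x|<1\) we have \(x-\frac{x^2}{2(1-|x|)}\le\log(1+x)\le x-x^2/4\). Taking \(\lambda=D_t/(D_t+Q_t)\) in the lower bound, we obtain
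\begin{equation}\label{eq:sandwich}
W_t^\lambda\le\lambda D_t-\frac{\lambda^2Q_t}{4},
\qquad
\max_\lambda W_t^\lambda\ge\frac{D_t^2}{2(D_t+Q_t)}\quad\text{if }D_t>0.
\end{equation}
Thus only the empirical leader can have positive evidence, and a lead of \(D_t\ge\sqrt{2\beta Q_t}+2\beta\) gives evidence at least \(\beta\).

By the triangle inequality for \(\sqrt{Q_t}\), such a lead is present whenever one of the intervals \(\sum_s\phi_s(\pi)\pm\big((2\beta\sum_s\phi_s(\pi)^2)^{1/2}+\beta\big)\) lies above the others. Our validity results therefore also cover this version of the non-overlapping-interval rule.

\subsection{Probability inequalities}

We use four classical facts.
\begin{itemize}
\item \citet{ville}: a nonnegative supermartingale started at \(1\) ever reaches \(e^u\) with probability at most \(e^{-u}\).
\item \citet{freedman}: a martingale started at \(0\), with increments bounded by \(c\) and total conditional variance at most \(V\), ever exceeds \(\sqrt{2Vu}+cu\) with probability at most \(e^{-u}\).
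\item \citet{slud}: if \(p\le1/4\) and \(k\in[np,n]\) is an integer, then \(\PP(\mathrm{Bin}(n,p)\ge k)\ge1-\Phi\big((k-np)/\sqrt{np(1-p)}\big)\).
\item \citet{mallows}: multinomial counts satisfy \(\PP(N_i\le k_i\ \forall i)\le\prod_i\PP(N_i\le k_i)\).
\end{itemize}

\section{Multiplicity under adaptive logging}

\subsection{Constructing valid thresholds}

Our first result replaces the number of policies by the propensity range.

\begin{theorem}[Stationary environments]\label{thm:kappa}
Under Assumption~\ref{ass}, for every \(\alpha\in(0,1)\) the following threshold is \(\alpha\)-valid:
\[
\beta_t=\log\frac\kappa\alpha+8\log\log\frac{8m\kappa t}{\alpha}+17 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:kappa}, takes a union bound over changes of leader. When a policy first gains a modest lead, some rival is still close behind it. That pair is now known, so its future evidence carries no selection bias. Because the logger can speed up a contrast's fluctuations by a factor of at most \(\kappa\), it can arrange only about \(\kappa\) such moments.

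This count is of no use if \(\kappa\) is very large or the environment drifts. The second result covers both cases.

\begin{theorem}[Arbitrary adaptivity]\label{thm:sqrt}
There is a universal constant \(C\) such that, without Assumption~\ref{ass}, the following threshold is \(\alpha\)-valid for every \(\alpha\in(0,1)\) and every \(\eta\):
\[
\beta_t=\log\frac1\alpha+2\log\log\frac e\alpha+C\Big(\sqrt{\log m}+\log\log 8t\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. It approaches a new leader with evidence \(b\) through a chain of earlier leaders, each about four times closer to it than the last. Each link takes a constant number of bits to describe, and each shows that the new leader had luck of order \(b\). No policy has much more than \(\log m\) luck in total, so the chain has \(O(b^{-1}\log m)\) links. A union bound over chains succeeds once \(b\) exceeds a multiple of \(b^{-1}\log m\).

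\subsection{Matching lower bounds}

One construction shows that both theorems are sharp.

\begin{theorem}[A logger that creates a false winner]\label{thm:lower}
There is a universal constant \(C\) with the following property. Fix \(\epsilon\in(0,1)\). For all sufficiently small \(\eta\), there are a horizon \(T\) and a two-action problem satisfying Assumption~\ref{ass} with \(\kappa=1/\eta\), such that
\[
\log m\le\frac C\epsilon\log^2\kappa,\qquad \log T\le\frac C\epsilon\log\kappa,
\]
the optimal policy \(\pi^\star\) is unique, and
\[
\PP\big(\exists t\le T,\ \exists\pi\ne\pi^\star:\ Z_t(\pi)\ge(1-\epsilon)\log\kappa\big)\ge1-\epsilon .
\]
The logger uses only past contexts and actions. If a threshold is \(\alpha\)-valid for all two-policy problems and is at most \((1-\epsilon)\log\kappa\) up to time \(T\), then here it selects a suboptimal policy with probability at least \(1-\alpha-\epsilon\).
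\end{theorem}

On these problems, for fixed \(\alpha\), the threshold of Theorem~\ref{thm:kappa} is \((1+o(1))\log\kappa\) up to time \(T\). Its leading coefficient is therefore optimal. Also, \(\log\kappa\ge\sqrt{(\epsilon/C)\log m}\) while \(\log\log T=o(\log\kappa)\). Hence Theorem~\ref{thm:sqrt} is false with \(o(\sqrt{\log m})\) in place of \(\sqrt{\log m}\), even in stationary environments.

The difficulty for the logger is that a failed attempt leaves rivals near the top, and these block later attempts. In Appendix~\ref{app:lower} the policies are arranged in a binary tree. After exhausting one subtree, the logger lifts a branch of its sibling far above the earlier attempts and starts again. A tree of depth \(k\) gives \(2^k\) attempts at evidence \(\beta\) and uses \(e^{O(k\beta)}\) policies.

\subsection{Stopping time and sample complexity}

Suppose now that \(\pi^\star\) is unique. Let \(\Delta_{\min}=\min_{\pi\ne\pi^\star}\{\nu(\pi^\star)-\nu(\pi)\}\) and
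\[
t^\star=\frac{1-\eta}{2\eta}\cdot\frac{\log m}{\Delta_{\min}^2}.
\]

\begin{theorem}[Minimax stopping time]\label{thm:time}
Fix \(\eta,\kappa,\alpha\) and \(\epsilon\in(0,1)\). Let \(m\to\infty\) and \(\Delta_{\min}\to0\) with \(\log\log(1/\Delta_{\min})=o(\log m)\).
\begin{enumerate}
\item[(i)] With the threshold of Theorem~\ref{thm:kappa} or~\ref{thm:sqrt}, \(\PP(\tau\le(1+\epsilon)t^\star)\to1\), uniformly over environments, policy classes and loggers.
\item[(ii)] Suppose \(1/\eta\) is an integer. For every procedure with error probability at most \(\alpha\), there are stationary problems with a uniform logger on which it stops by time \((1-\epsilon)t^\star\) with probability at most \(\alpha+o(1)\).
\end{enumerate}
\end{theorem}

This sharpens the order bound of \citet{molitor} to an exact constant. The remaining \(\log m\) is the time the optimal policy needs to take the lead. Since \(\beta_t=o(\log m)\), certifying that lead costs nothing to first order. Appendix~\ref{app:time} gives the proof.

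\section{Broader impacts and limitations}

The results give a further reason to limit how far propensities can move: doing so also limits the multiplicity faced by downstream analysts. They also show that rank verification without correction should not be carried over to adaptive logs unchanged.

There are three main limitations. First, the constants are large. The thresholds improve on a union bound only for very large classes, and we report no simulations. We have not determined the best constant in Theorem~\ref{thm:sqrt} or the best iterated-logarithm terms.

Second, we assume strict overlap and use one score for both ends of a comparison. The guarantee concerns the final selection. The candidate sets of \citet{molitor} remain valid with unbounded weights and also protect intermediate eliminations.

Third, Theorem~\ref{thm:lower} concerns the pairwise rule on the full log, under a logger built to defeat it. It does not constrain other procedures, such as those that test a nominee on fresh data.

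\section{Summary}

For the pairwise stopping rule, an adaptive logger can create about \(\kappa\) chances at a false winner in a stationary environment, and at most \(\exp(O(\sqrt{\log m}))\) in general, up to logarithmic factors. Both limits are attained. Correcting only for these chances gives anytime-valid identification at the minimax sample complexity.

\begin{thebibliography}{99}\small
\bibitem[Arnold et al.(2024)]{arnold} S. Arnold, G. Gavrilopoulos, B. Schulz and J. Ziegel. Sequential model confidence sets. arXiv preprint, 2024.
\bibitem[Blum and Hardt(2015)]{blum} A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem[de Heide(2026)]{deheide} R. de Heide. Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903, 2026.
\bibitem[Devroye et al.(2013)]{devroye} L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. \emph{COLT}, 2013.
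\bibitem[Freedman(1975)]{freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem[Garivier and Kaufmann(2016)]{garivier} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem[Gutmann and Maymin(1987)]{gutmann} S. Gutmann and Z. Maymin. Is the selected population the best? \emph{Ann. Statist.}, 1987.
\bibitem[Hung and Fithian(2019)]{hung} K. Hung and W. Fithian. Rank verification for exponential families. \emph{Ann. Statist.}, 2019.
\bibitem[Jamieson et al.(2014)]{jamieson} K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem[Jedra and Proutiere(2020)]{jedra} Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. \emph{NeurIPS}, 2020.
\bibitem[Kalai and Vempala(2005)]{kalai} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
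\bibitem[Karampatziakis et al.(2021)]{karampatziakis} N. Karampatziakis, P. Mineiro and A. Ramdas. Off-policy confidence sequences. \emph{ICML}, 2021.
\bibitem[Kaufmann and Koolen(2021)]{kaufmann} E. Kaufmann and W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{JMLR}, 2021.
\bibitem[Khosravi and Huo(2026)]{khosravi} H. Khosravi and X. Huo. Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211, 2026.
\bibitem[Mallows(1968)]{mallows} C. Mallows. An inequality involving multinomial probabilities. \emph{Biometrika}, 1968.
\bibitem[Molitor(2026)]{molitor} D. Molitor. Anytime-valid optimal policy identification. arXiv:2606.17515, 2026.
\bibitem[Owen(1988)]{owen} A. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 1988.
\bibitem[Slud(1977)]{slud} E. Slud. Distribution inequalities for the binomial law. \emph{Ann. Probab.}, 1977.
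\bibitem[Sood(2025)]{sood} A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065, 2025.
\bibitem[Ville(1939)]{ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[Waudby-Smith et al.(2024)]{waudby} I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS J. Data Sci.}, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

\subsection{Takeovers}

We write \(i,j\) for policies and break ties by a fixed order. Fix an optimal policy \(\pi^\star\), an integer \(n\ge1\), a real horizon \(T\in[n,2n]\) and a level \(b\ge1\). For \(0\le s\le2n\), project each comparison to the horizon:
\[
Y_s(i,j)=D_s(i,j)+(T-s)\mu(i,j),\qquad
G_s^\lambda(i,j)=W_s^\lambda(i,j)+\lambda(T-s)\mu(i,j).
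\]
Each \(Y(i,j)\) is a martingale with increments in \([-2,2]\), and \(Y_s(i,j)+Y_s(j,j')=Y_s(i,j')\). Each \(\exp G^\lambda(i,j)\) is a supermartingale, because \((1+\lambda\mu)e^{-\lambda\mu}\le1\). Moreover, \(G^\lambda\) increases by at most \(2\) per round.

Call \(i\) \emph{dominant} at time \(s\) if \(\max_{\lambda\in[0,1]}G_s^\lambda(i,j)\ge b\) for all \(j\ne i\). By \eqref{eq:sandwich}, \(G_s^\lambda\le\lambda Y_s-\lambda^2Q_s/4\). A dominant policy therefore satisfies
\begin{equation}\label{eq:dom}
Y_s(i,j)\ge b\quad(j\ne i),\qquad Q_s(i,j)\le Y_s(i,j)^2/b\quad(\text{all }j).
\end{equation}
In particular, at most one policy is dominant at any time.

Set \(\sigma_0=0\) and \(i_0=\pi^\star\). Let \(\sigma_{r+1}\) be the first time in \((\sigma_r,2n]\) at which some policy \(i_{r+1}\ne i_r\) is dominant, or \(\infty\) if there is none. We call the finite times \(\sigma_1,\sigma_2,\dots\) \emph{takeovers}. Let \(N\) be their number, and let \(\overline N_b(n)=\sup_T\EE N\). Optimality of \(i_0\) and \eqref{eq:dom} give
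\begin{equation}\label{eq:top}
Y_{\sigma_r}(j,i_r)\le0\qquad\text{for all \(j\), whenever }\sigma_r<\infty .
\end{equation}

\subsection{Intermediate lemmas}

The first lemma does not use Assumption~\ref{ass}.

\begin{lemma}\label{lem:reduce}
For \(\beta\ge b+2\),
\[
\PP\big(\exists t\in[n,2n),\,\exists i\ne\pi^\star: Z_t(i)\ge\beta\big)
\le\lceil2\log m+\beta\rceil\,\lceil\beta\log2n\rceil\,e^{b+4-\beta}\big(1+\overline N_b(n)\big).
\]
\end{lemma}

\begin{proof}
Let \(J=\lceil2\log m+\beta\rceil\) and \(\Lambda=\{(1-1/\beta)^q:1\le q\le\lceil\beta\log2n\rceil\}\). By Ville's inequality, outside an event of probability \(|\Lambda|e^{-\beta}\),
\begin{equation}\label{eq:crude}
W_t^\lambda(i,j)-\lambda t\mu(i,j)\le J\qquad\text{for all \(t,i,j\) and }\lambda\in\Lambda .
\end{equation}
Assume \eqref{eq:crude}, and suppose \(Z_t(i)\ge\beta\) with \(t\in[n,2n)\) and \(i\ne\pi^\star\). Among the \(J\) horizons \(n(1+q/J)\), \(1\le q\le J\), choose \(T\) with \(0\le T-t\le n/J\).

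Fix \(j\ne i\). A maximizer \(\hat\lambda\) of \(W_t^\lambda(i,j)\) is at least \(\beta/t>1/(2n)\). So some \(\lambda\in\Lambda\) lies in \([(1-1/\beta)\hat\lambda,\hat\lambda]\). Concavity and \(W_t^0=0\) give \(W_t^\lambda(i,j)\ge\beta-1\). Then \eqref{eq:crude} gives \(\lambda t\mu(i,j)\ge-J\), and hence \(\lambda(T-t)\mu(i,j)\ge-1\). We conclude that
\[
\max_{\lambda\in\Lambda}G_t^\lambda(i,j)\ge\beta-2\qquad\text{for every }j\ne i .
\]
Thus \(i\) is dominant at \(t\) for this horizon, and \(i=i_r\) for some \(r\ge1\) with \(\sigma_r\le t\).

Now fix \(T\) and \(r\ge1\), and work on \(\{\sigma_r<\infty\}\). By the definition of \(\sigma_r\) and \eqref{eq:top}, \(i_r\) is not dominant at time \(\sigma_r-1\). Hence there is an \(\HH_{\sigma_r}\)-measurable rival \(j\ne i_r\) with \(G_{\sigma_r}^\lambda(i_r,j)\le b+2\) for all \(\lambda\). By Ville's inequality, the conditional probability that \(\max_{\lambda\in\Lambda}G^\lambda(i_r,j)\) reaches \(\beta-2\) at or after \(\sigma_r\) is at most \(|\Lambda|e^{b+4-\beta}\). Sum over \(r\), using \(\sum_{r\ge1}\PP(\sigma_r<\infty)=\EE N\), and then over the \(J\) horizons.
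\end{proof}

\begin{lemma}\label{lem:count}
Under Assumption~\ref{ass}, \(1+\overline N_1(n)\le675\,\kappa\log^3(4mn)\).
\end{lemma}

\begin{proof}
Let \(q(x,a)=\EE[(2R-1)^2\mid x,a]\). By stationarity,
\[
\EE[\xi_t(\pi,\pi')^2\mid\HH_{t-1}]
=\eta^2\,\EE_X\sum_a\frac{(\pi(a\mid X)-\pi'(a\mid X))^2\,q(X,a)}{h_t(a\mid X)} .
\]
For each pair, this lies in \([v,\kappa v]\) for a nonrandom \(v\) depending on the pair.

Put \(L=3\log(4mn)>6\). Let \(E\) be the event that, for all pairs and all \(0\le s<t\le2n\),
\begin{equation}\label{eq:E}
tv\le2Q_t+2L,\qquad Y_t-Y_s\le2\max\big\{\sqrt{L\kappa v(t-s)},\,L\big\}.
\end{equation}
Each inequality fails with probability at most \(e^{-L}\), by Chernoff's method. For the first, use \(\EE[e^{-\xi_t^2}\mid\HH_{t-1}]\le e^{-v/2}\). For the second, use \(\EE[e^{\lambda(\xi_t-\mu)}\mid\HH_{t-1}]\le e^{\lambda^2\kappa v}\) with \(\lambda=\min\{1,\sqrt{L/(\kappa v(t-s))}\}\). Hence \(\PP(E^c)\le8m^2n^2e^{-L}\le1/(4n)\).

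Let \(\gamma=1/(16\kappa L)\). The first takeover \(\sigma\) opens a window \((\sigma,\sigma^+]\), where \(\sigma^+=\min\{\lfloor(1+\gamma)\sigma\rfloor,2n\}\). The first takeover after \(\sigma^+\) opens the next window, and so on. The number of windows is at most \(1+\log(2n)/\log(1+\gamma)\le1+11\kappa L^2\).

Write \(I_s=i_r\) for \(\sigma_r\le s<\sigma_{r+1}\). Consider one window, and let \(j=I_\sigma\) and \(i=I_{\sigma^+}\). We claim that \(Y_{\sigma^+}(i,j)\le2L\) on \(E\). This is clear if \(i=j\). Otherwise, \eqref{eq:top} and \eqref{eq:E} show that throughout the window
\[
Y(i,j)\le B:=\max\{\sqrt{\sigma v}/2,\ 2L\}.
\]
Policy \(i\) is dominant at some time \(s\) in the window. By \eqref{eq:dom} and \eqref{eq:E}, \(\sigma v\le2Q_s(i,j)+2L\le2B^2+2L\). If \(B=\sqrt{\sigma v}/2\), this gives \(B^2\le L\), contradicting \(B\ge2L\). So \(B=2L\), proving the claim. Off \(E\) we still have \(Y_{\sigma^+}(i,j)\le2(\sigma^+-\sigma)\), and these bounds sum to at most \(4n\) over all windows.

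Finally, telescoping gives
\[
Y_{\sigma^+}(i,j)=\sum_{\sigma<s\le\sigma^+}\big[Y_s(I_{s-1},j)-Y_{s-1}(I_{s-1},j)\big]+\sum_{\sigma<s\le\sigma^+}Y_s(I_s,I_{s-1}).
\]
The first sum has mean zero, since the window and the pair \((I_{s-1},j)\) are known at time \(s-1\). By \eqref{eq:dom}, the second is at least the number of takeovers in the window. Counting the opening takeovers as well,
\[
1+\EE N\le1+(1+2L)(1+11\kappa L^2)+4n\,\PP(E^c)\le25\kappa L^3 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa}}

\begin{proof}
Take \(n=2^r\), \(b=1\), \(\beta=\beta_n\) and \(\ell=\log(8m\kappa n/\alpha)\ge(r+4)\log2\). We have \(8\log\ell+17\le10\ell\) and \(\log2n\le\ell-2\). It follows that \(\lceil2\log m+\beta\rceil\le13\ell\) and \(\lceil\beta\log2n\rceil\le11\ell^2\). Since \(\beta_t\) is nondecreasing, the two lemmas bound the probability of a wrong crossing in \([n,2n)\) by
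\[
13\cdot11\cdot675\,e^5\kappa\,\ell^6e^{-\beta}\le\alpha/\ell^2 .
\]
The sum over \(r\ge0\) is at most \(\alpha\sum_{r\ge0}((r+4)\log2)^{-2}<\alpha\).
\end{proof}

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

\subsection{Intermediate lemma}

\begin{lemma}\label{lem:chain}
There is a universal \(C_0\) such that \(\overline N_b(n)\le1\) whenever \(b\ge C_0(\sqrt{\log m}+\log\log8n)\).
\end{lemma}

\begin{proof}
It suffices to show that \(\PP(\sigma_{r+1}<\infty\mid\HH_{\sigma_r})\le1/2\) on \(\{\sigma_r<\infty\}\). We condition on \(\HH_{\sigma_r}\) throughout. Put
\[
K=\lceil64b^{-1}\log m\rceil,\qquad\theta=1/200,\qquad u=\theta^2b,
\]
and take \(C_0\) large enough that \(u\ge1\).

\emph{Step 1: codes.} A code consists of a power of two \(H_0\in[1,4n]\) and digits \(e_0,\dots,e_{K-1}\in\{10,\dots,26\}\). There are at most \(17^K\log_2(8n)\) codes. Given a code, set \(H_k=4^{-k}H_0\), \(\rho_0=\sigma_r\) and \(j_0=i_r\). For \(k<K\), let
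\[
\rho_{k+1}=\min\Big\{s\in(\rho_k,2n]:\ \max_jY_s(j,j_k)\ge e_kH_k/16\Big\},
\]
and let \(j_{k+1}\) be the maximizer at that time. Here \(\min\emptyset=\infty\), and we put \(\rho_{K+1}=\infty\). These are stopping times, and \((\rho_k,j_k)\) depends only on \(H_0\) and the first \(k\) digits. Whenever the times are finite, \eqref{eq:top}, the choice of the maximizer and the bound on increments give
\begin{equation}\label{eq:link}
\max_jY_{\rho_k}(j,j_k)=0,\qquad 0\le Y_{\rho_{k+1}}(j_{k+1},j_k)-e_kH_k/16\le2 .
\end{equation}

\emph{Step 2: a good event.} We have \(e^{x-x^2}\le1+x\) for \(|x|\le1/2\). So for predictable pairs and predictable bets \(|\lambda_s|\le1/2\), the exponential of
\begin{equation}\label{eq:bet}
\sum_{s\le t}\big[\lambda_s(\xi_s-\mu)-\lambda_s^2\xi_s^2\big]
\end{equation}
is a supermartingale, where \(\xi_s\) and \(\mu\) refer to the pair used in round \(s\). We require two properties of every code.
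\begin{enumerate}
\item[(a)] For all \(k<K\) and \(\rho_{k+1}\le t\le2n\), the change
\(F_{k,t}=Y_t(j_{k+1},j_k)-Y_{\rho_{k+1}}(j_{k+1},j_k)\) satisfies
\[
|F_{k,t}|\le3\sqrt{u\,Q_t(j_{k+1},j_k)}+4u .
\]
\item[(b)] For each policy \(i\), bet \(\lambda_k=\min\{1/2,\ b/(16H_k)\}\) on \((i,j_k)\) during \((\rho_k,\rho_{k+1}]\), for \(0\le k\le K\). The sum \eqref{eq:bet} never exceeds \(\log m+u\).
\end{enumerate}
For a given code, (b) fails with probability at most \(e^{-u}\), by Ville's inequality and a union bound over \(i\).

For (a), bet \(\pm\lambda\) on \((j_{k+1},j_k)\) after time \(\rho_{k+1}\), for each power of two \(\lambda\in(1/(4n),1/2]\). Outside probability \(2K\log_2(4n)e^{-u}\), we get \(|F_{k,t}|\le\lambda Q_t+u/\lambda\) for all \(k,t,\lambda\). If \(Q_t\le4u\), take \(\lambda=1/2\). Otherwise take \(\lambda\in(\frac12\sqrt{u/Q_t},\sqrt{u/Q_t}]\). This gives (a).

Both properties therefore hold for all codes outside probability \(3K\,17^K\log_2^2(8n)\,e^{-\theta^2b}\). Since \(K\le1+64b/C_0^2\), this is at most \(1/2\) for large \(C_0\). Assume that they hold, and suppose for a contradiction that some \(i\ne i_r\) is dominant at a time \(t\in(\sigma_r,2n]\).

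\emph{Step 3: choosing a code.} We construct a code such that
\begin{equation}\label{eq:inv}
\rho_k\le t,\qquad H_k\le Y_t(i,j_k)\le2H_k\qquad(0\le k\le K).
\end{equation}
By \eqref{eq:dom} and \eqref{eq:top}, \(b\le Y_t(i,j_0)\le4n\), so \(H_0\) can be chosen.

Suppose \eqref{eq:inv} holds at \(k\). Then \(j_k\ne i\), so \(b\le2H_k\) by \eqref{eq:dom}. Also \(\rho_k<t\) by \eqref{eq:link}. If \(k<K\), choose the digit \(e_k\) so that
\[
\tfrac{11}{32}H_k\le Y_t(i,j_k)-e_kH_k/16\le\tfrac{13}{32}H_k .
\]
Policy \(i\) is above the level \(e_kH_k/16\) at time \(t\), so \(\rho_{k+1}\le t\). Write \(g=Y_t(i,j_{k+1})\ge0\) and \(F=|F_{k,t}|\). Additivity and \eqref{eq:link} give
\begin{equation}\label{eq:g}
\tfrac{11}{32}H_k-2-F\le g\le\tfrac{13}{32}H_k+F .
\end{equation}
The triangle inequality through \(i\), together with \eqref{eq:dom}, gives \(\sqrt{Q_t(j_{k+1},j_k)}\le(2H_k+g)/\sqrt b\). By (a),
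\[
F\le3\theta(2H_k+g)+8\theta^2H_k\le(7.5\,\theta+8\theta^2)H_k+3\theta F .
\]
Hence \(F\le H_k/16\). Since \(2\le H_k/32\), \eqref{eq:g} yields \(H_k/4\le g\le H_k/2\). This is \eqref{eq:inv} at \(k+1\).

\emph{Step 4: the contradiction.} For this code, \(\lambda_k=b/(16H_k)\) for every \(k\le K\), and these bets increase with \(k\). Let \(d_k=Y_{\rho_k}(j_k,i)\ge0\) and \(d_{K+1}=0\).

For \(k<K\), the increase of \(Y(i,j_k)\) over \((\rho_k,\rho_{k+1}]\) equals \(Y_{\rho_{k+1}}(j_{k+1},j_k)+d_k-d_{k+1}\). For \(k=K\), its increase over \((\rho_K,t]\) equals \(Y_t(i,j_K)+d_K\). In both cases it is at least \(H_k/2+d_k-d_{k+1}\). The increase of \(Q(i,j_k)\) is at most \(Q_t(i,j_k)\le4H_k^2/b\).

Summation by parts gives \(\sum_k\lambda_k(d_k-d_{k+1})\ge0\). At time \(t\), the sum in (b) is therefore at least
\[
\sum_{k=0}^K\Big(\frac{\lambda_kH_k}2-\frac{4\lambda_k^2H_k^2}b\Big)=\frac{(K+1)b}{64}>\log m+u .
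\]
This contradicts (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
For \(n=2^r\), take \(b=C_0(\sqrt{\log m}+\log\log8n)\), \(a=\log(e/\alpha)\) and \(\beta=\log(1/\alpha)+2\log a+2b\). For large \(C_0\), the two ceilings in Lemma~\ref{lem:reduce} are at most \(3ab^2\) and \(3ab\log8n\). By Lemma~\ref{lem:chain}, a wrong crossing in \([n,2n)\) has probability at most
\[
18e^4b^3e^{-b}\alpha\log8n\le\alpha/(r+3)^2,
\]
after enlarging \(C_0\) if necessary. Sum over \(r\ge0\) and set \(C=2C_0\).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
All limits are taken as \(\eta\to0\) with \(\epsilon\) fixed. Put
\[
\ell=\log\frac1\eta,\quad\beta=\Big(1-\frac\epsilon2\Big)\ell,\quad\delta=\frac{\epsilon}{10^4},\quad
k=\Big\lfloor\log_2\frac1{\eta\ell^3}\Big\rfloor,\quad M=\lceil e^{3\ell/\delta}\rceil .
\]
For levels \(r=1,\dots,k+1\), define scales and variances by
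\[
H_r=8^{k+1-r}\ell^2,\qquad v_r=\frac{\delta H_r^2}{\beta}\ \ (r\le k),\qquad v_{k+1}=\frac{H_{k+1}^2}{2\beta}.
\]
Uniformly in \(r\), we have \(H_r=o(v_r)\) and \(v_r\le H_r^2\).

\emph{Step 1: contexts and policies.} A context of level \(r\le k\) is a triple \((\omega,c,c')\), with a word \(\omega\in\{1,2\}^r\) and labels \(c,c'\in[M]\). A context of level \(k+1\) is a pair \((\omega,c)\in\{1,2\}^k\times[M]\). Add one spare context at each level. Let \(n\) be \(\eta^{-1}\) times the sum of \(v_r\) over all these contexts, rounded up. Give each level-\(r\) context probability \(v_r/(\eta n)\), and put any remaining mass on a filler context.

For now, action \(0\) has reward \(1/2\) and action \(1\) has reward \(1\). Identify a deterministic policy with the set of contexts where it plays \(1\). Let \(\pi^\star\) be the set of spare contexts. For each \(\omega\in\{1,2\}^k\) and \(c_1,\dots,c_k\in[M]\), with \(c_0=1\), include the policy
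\[
\{(\omega_{1:r},c_{r-1},c_r):r\le k\}\cup\{(\omega,c_k)\}.
\]
Every policy has one context of each level, so all values are equal. We break this tie in Step 6. With \(T=2^{k+2}n\), we have \(\log m=O(\ell^2/\epsilon)\) and \(\log T=O(\ell/\epsilon)\).

\emph{Step 2: the logger.} In each round a context is either \emph{active}, with \(h_t(1\mid x)=\eta\), or \emph{passive}, with \(h_t(1\mid x)=1/2\). Define
\[
\zeta_t(x)=\eta\,\mathbf 1\{X_t=x,\ A_t=1\}/h_t(1\mid x),
\qquad\text{so that}\qquad\phi_t(\pi)=\sum_{x\in\pi}\zeta_t(x).
\]
At level \(r\), the conditional mean of \(\zeta_t(x)\) is \(v_r/n\) in both modes. Its values lie in \(\{0,1\}\) when \(x\) is active and in \(\{0,2\eta\}\) when \(x\) is passive. The \emph{height} of \(x\) is the sum of \(\zeta_s(x)-v_r/n\) over its active rounds so far.

A \emph{stage} activates a set of contexts and leaves all others passive. It succeeds and ends as soon as an active context reaches a given target height. It fails if this has not happened after \(n\) rounds. For a word \(\omega\) of length \(r\), the routine \(\mathrm{Visit}(\omega,c)\) is as follows.
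\begin{itemize}
\item Run an \emph{inner stage} on \(\{(\omega,c,c'):c'\in[M]\}\) with target \(\omega_rH_r\). Let \(c'\) be the label that reaches the target.
\item If \(r<k\), run \(\mathrm{Visit}(\omega1,c')\) and then \(\mathrm{Visit}(\omega2,c')\).
\item If \(r=k\), run a \emph{final stage} on the single context \((\omega,c')\) with target \(H_{k+1}\).
\end{itemize}
The logger runs \(\mathrm{Visit}(1,1)\) and then \(\mathrm{Visit}(2,1)\). It becomes passive forever when it finishes, when an inner stage fails, or when a final stage succeeds. There are fewer than \(2^{k+2}\) stages, so this happens by time \(T\). Each context is active in at most one stage.

\emph{Step 3: some final stage succeeds.} Condition on the past at the start of a stage with target \(y\). If the stage ran for all \(n\) rounds, the counts \(\sum_s\zeta_s(x)\) of its active contexts would be multinomial, with \(\mathrm{Bin}(n,v_r/n)\) marginals. By Slud's inequality, each would reach \(v_r+y\) with probability at least
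\[
1-\Phi\Big((y+1)\big/\sqrt{v_r(1-\eta)}\Big).
\]
For an inner stage this is at least \(e^{-(2+o(1))\ell/\delta}\). By Mallows' inequality, the stage fails with probability at most \(\exp(-e^{(1-o(1))\ell/\delta})\). So with probability \(1-o(1)\), no inner stage fails.

A final stage succeeds with conditional probability at least \(e^{-(1+o(1))\beta}\). There are \(2^k=e^{(1-o(1))\ell}\) of them and \(\beta=(1-\epsilon/2)\ell\). Hence one succeeds with probability \(1-o(1)\).

\emph{Step 4: passive rounds are negligible.} For a level-\(r\) context, the sum of \(\zeta_s(x)-v_r/n\) over passive rounds is a martingale with increments bounded by \(2\eta\). Its conditional variance up to time \(T\) is at most \(2\eta Tv_r/n\le8v_r/\ell^3\). Apply Freedman's inequality with \(u=\ell^2\) to both signs and to each of the \(e^{O(\ell)}\) contexts. With probability \(1-o(1)\), all these martingales stay within \(4\sqrt{v_r/\ell}+2\eta\ell^2=o(H_r)\) of zero up to time \(T\).

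On this event, the sum of \(\zeta_s(x)^2\) over passive rounds is at most \(2\eta(Tv_r/n+o(H_r))=o(v_r)\). The sum over active rounds is at most \(v_r+2H_r+1=(1+o(1))v_r\).

\emph{Step 5: the lead.} Suppose a final stage succeeds at time \(t\). Let \(\hat\pi\) be the policy formed by the successful contexts along the current branch. Each of its contexts has reached its positive target. No context exceeds its target by more than \(1\), so the contexts of any policy at levels above \(r\) have total height at most \(\sum_{r'>r}3H_{r'}\le3H_r/7\).

Take a rival \(\pi\), and let \(r\le k\) be the first level at which it differs from \(\hat\pi\). We give a lower bound \(\Gamma\) on the difference in total height.
\begin{itemize}
\item Suppose \(\pi=\pi^\star\), or its level-\(r\) word ends in \(2\) and that of \(\hat\pi\) ends in \(1\). Its contexts from level \(r\) on have never been active. Take \(\Gamma=H_r/2\).
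\item Suppose its word ends in \(1\) and that of \(\hat\pi\) ends in \(2\). The difference is at least \(2H_r-(H_r+1)-3H_r/7\). Take \(\Gamma=H_r/2\).
\item Suppose the words agree and the labels \(c_r\) differ. Its level-\(r\) context did not reach the target. Its level-\((r+1)\) context carries a losing label and has never been active. If \(r<k\), the difference is at least \(H_{r+1}-3H_{r+1}/7\), and we take \(\Gamma=H_{r+1}/2\). If \(r=k\), take \(\Gamma=H_{k+1}\).
\end{itemize}
In every case \(\Gamma\ge H_r/16\). The means cancel level by level, so Step 4 gives \(D_t(\hat\pi,\pi)\ge(1-o(1))\Gamma\).

Next, \(Q_t(\hat\pi,\pi)\) is the sum of \(\zeta_s(x)^2\) over \(s\le t\) and over \(x\) in the symmetric difference of the two policies. Levels \(r,\dots,k\) contribute at most \(3v_r\le768\,\delta\Gamma^2/\beta\). Level \(k+1\) contributes at most \((1+o(1))\Gamma^2/(2\beta)\). Indeed, when \(\Gamma=H_{k+1}\) only one of the two contexts at that level has been active, and in all other cases \(\Gamma\ge4H_{k+1}\). Since \(\Gamma=o(\Gamma^2/\beta)\), \eqref{eq:sandwich} gives
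\[
Z_t(\hat\pi)\ge\frac{(1-o(1))\beta}{1+1536\,\delta}\ge(1-\epsilon)\ell .
\]

\emph{Step 6: breaking the tie.} Outside the spare contexts, change the reward of action \(1\) to a Bernoulli variable with mean \(1-\eta/T\). Now \(\pi^\star\) is uniquely optimal. The old and new logs can be coupled to agree up to time \(T\) with probability at least \(1-\eta\). This proves the displayed claim.

For the last claim, pair \(\pi^\star\) with any fixed rival in the tied environment. That rival is optimal. So two-policy validity implies that \(Z_t(\pi^\star)\) ever crosses the threshold with probability at most \(\alpha\). By the coupling, the rule stops by time \(T\) at a policy other than \(\pi^\star\) with probability at least \(1-\alpha-o(1)\).
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\begin{proof}
(i) Let \(\chi_s(\pi)=\eta(w_s(\pi)-1)(2R_s-1)\), so that \(\xi_s(\pi,\pi')=\chi_s(\pi)-\chi_s(\pi')\). The weight \(w_s\) has conditional mean \(1\) and is at most \(1/\eta\). Hence \(|\chi_s|\le1\) and \(\EE[\chi_s^2\mid\HH_{s-1}]\le v:=\eta(1-\eta)\).

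Fix \(t\) and \(\delta\in(0,1)\). By Freedman's inequality, the centered sum of \(\chi_s(\pi)\) deviates in a given direction by more than \(\sqrt{2tvu}+2u\) with probability at most \(e^{-u}\). Since \(e^x\le1+2x\) on \([0,1]\), the event \(\sum_{s\le t}\chi_s(\pi)^2>2tv+u\) also has probability at most \(e^{-u}\).

Use \(u=L_0:=\log(4/\delta)\) for \(\pi^\star\) and \(u=L:=\log(4m/\delta)\) for the other policies. With probability at least \(1-\delta\), every \(\pi\ne\pi^\star\) satisfies
\[
D_t(\pi^\star,\pi)\ge2\eta\Delta_{\min}t-\sqrt{2tv}\big(\sqrt L+\sqrt{L_0}\big)-4L,
\qquad Q_t(\pi^\star,\pi)\le8tv+4L .
\]
On this event, \eqref{eq:sandwich} gives \(\tau\le t\) provided that
\[
2\eta\Delta_{\min}t\ge\sqrt{2tv}\big(\sqrt L+\sqrt{L_0}+\sqrt{8\beta_t}\big)+5(L+\beta_t).
\]
Take \(t=\lfloor(1+\epsilon)t^\star\rfloor\) and \(\delta=1/\log m\). Both thresholds satisfy \(\beta_t=o(\log m)\). Moreover, \(\sqrt{2tv\log m}=2\eta\Delta_{\min}\sqrt{t\,t^\star}\) and \(L=o(\Delta_{\min}t)\). The ratio of the right side to the left therefore tends to \((1+\epsilon)^{-1/2}<1\).

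(ii) Take \(1/\eta\) actions and the uniform logger. Let the context \(x=(x_1,\dots,x_m)\) consist of independent uniform actions, and let \(\pi_i\) play \(x_i\). Under \(\PP_0\), rewards are Bernoulli with mean \(1/2\). Under \(\PP_i\), they are Bernoulli with mean
\[
\frac12+\frac{\Delta_{\min}}{1-\eta}\big(\mathbf 1\{a=x_i\}-\eta\big).
\]
Then \(\pi_i\) has value \(1/2+\Delta_{\min}\) and every other policy has value \(1/2\).

Let \(t=\lfloor(1-\epsilon)t^\star\rfloor\), and let \(E_i\) be the event that the procedure selects \(\pi_i\) by time \(t\). These events are disjoint, so \(\PP_0(E_i)\le1/m\) for some \(i\).

Under \(\PP_i\), the log-likelihood ratio \(\mathcal L\) of the first \(t\) rounds against \(\PP_0\) is a sum of independent terms. Each has mean \((1+o(1))2\eta\Delta_{\min}^2/(1-\eta)\) and variance \(O(\Delta_{\min}^2)\). Thus \(\mathcal L\) has mean \((1-\epsilon+o(1))\log m\) and variance \(O(\log m)\). By a change of measure and Chebyshev's inequality,
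\[
\PP_i(E_i)\le m^{1-\epsilon/2}\,\PP_0(E_i)+\PP_i\big(\mathcal L>(1-\epsilon/2)\log m\big)=o(1).
\]
Any other selection is an error, and errors have probability at most \(\alpha\).
\end{proof}

\end{document}
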